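\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,array,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\sr}{s^{(0)}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\allowdisplaybreaks

\title{Long-Run Conditional Value at Risk Reinforcement Learning\\ from Arbitrary Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm of \citet{wang} for minimizing the long-run conditional value at risk (CVaR) of a finite Markov decision process from one sample trajectory. Its policy is known to converge if, at a late iteration, it happens to be close to a policy with a strict action gap. That result also requires one state to have stationary probability above one half under every policy. We show that, with different step sizes, the same three recursions identify a locally optimal policy almost surely from every initial condition. No entry condition, action gap, or dominant state is needed, and the costs need not have densities. We bound the tail of the identification time and obtain an almost sure CVaR error of order $n^{-p}$ for any chosen $p<1$. We also show that the entry condition cannot be dropped under the original assumptions: they allow the policy to cycle forever with probability arbitrarily close to one.

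\medskip\noindent\textbf{Key words:} Long-Run CVaR, Reinforcement Learning, Stochastic Approximation, Time Scales, Markov Processes
\end{abstract}

\section{Introduction}\label{sec_intro}
A system with low average cost can still suffer occasional periods of severe loss. The long-run conditional value at risk (CVaR) measures such losses by the mean of the upper tail of the one stage cost in steady state. When the model is unknown, reinforcement learning (RL) has to optimize this criterion from observed transitions. A basic requirement for such a method is that it converges without being given a good starting policy.

The representation of \citet{ru} expresses CVaR as a minimum over a scalar threshold, attained at the value at risk (VaR). For a known model, \citet{xia} use it to reduce the problem to a family of average cost problems, and they develop policy iteration for locally optimal policies. \citet{rojas} give a differential Q learning method whose analysis assumes uniqueness of the solution and balanced update frequencies.

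The closest work is \citet{wang}. Their algorithm couples a VaR recursion, a relative Q recursion, and an incremental policy recursion under decreasing exploration. Their main result, Theorem~3, states that if the policy enters a small neighborhood of a deterministic policy with a strict action gap after a random time, then it converges to that policy. The result does not say that such an entry occurs, and it does not bound the random time. It also needs a weighted contraction condition. By their Proposition~1, this condition holds exactly when the reference state has stationary probability above $1/2$ under every policy.

There are three difficulties in removing these restrictions. First, moving a randomized policy along a straight line toward a greedy policy need not reduce its CVaR. When the policy is the slowest variable, as in \citet{wang}, we show that this can produce a persistent cycle. We therefore make the VaR estimate the slowest variable, so that it descends the optimal value $g(v)$ of the problem with threshold $v$. A reversal of time scales was used for discounted actor-critic methods by \citet{bbg}.

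Second, the relative Bellman operator is in general not a contraction, and unequal update rates can destabilize the mean dynamics of average cost methods \citep{az}. We update the entries of the reference state more slowly than the others, which adapts an idea from the stochastic shortest path algorithm of \citet{abb}. We also divide each Q step size by the probability of the selected action, as \citet{lc} do in games.

Third, $g$ is neither convex nor smooth, and descent can stop at a kink that is not a local minimum. Results on the avoidance of such points \citep{pemantle,schechtman} concern iterations that observe their drift up to noise. In our setting, the sign of the drift near a kink is decided by the error of another recursion. We exclude these points by occasionally taking a longer VaR step. Rare perturbations are used for a similar purpose in smooth optimization by \citet{jin}.

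All three changes concern only the input sequences. The update equations remain those of \citet{wang}. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees for recursions \eqref{Eq.v}--\eqref{Eq.d}.}\label{tab}
\begin{tabular}{@{}P{3cm}P{6cm}P{6cm}@{}}
\toprule
 & \citet{wang} & This paper\\
\midrule
Slowest recursion & Policy & VaR\\
Transitions & Uniform minorization; one state has stationary probability above $1/2$ & Irreducible under each policy\\
Costs & Second moments; continuous, bounded, locally positive densities & Second moments; arbitrary laws at almost every risk level\\
Strict action gap & Assumed & Not assumed\\
Conclusion & Local optimum on paths with a late entry & Local optimum almost surely\\
Identification time & No bound & Polynomial tail bound\\
Policy error with power step sizes & $O(n^{-p})$, conditions verified for $p<1/2$ & $O(n^{-p})$ for any $p<1$\\
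\bottomrule
\end{tabular}
\end{table}

The paper makes two contributions.
\begin{enumerate}
\item We prove that, from any initial condition, the greedy policy is locally optimal after an almost surely finite time and the policy iterates approach a set of locally optimal policies with a common VaR and CVaR (Theorem~\ref{th_opt}). We bound the tail of this time, give the rate of approach, and extend the result to a weighted sum of CVaR and mean cost.
\item We construct a model and input sequences that satisfy every assumption of \citet[Theorem~3]{wang}, but for which the policy fails to converge with probability arbitrarily close to one (Theorem~\ref{th_cycle}).
\end{enumerate}

Section~\ref{sec_prob_alg} describes the problem and the step sizes. Section~\ref{sec_converge} contains the convergence results, Section~\ref{sec_cycle} presents the counterexample, and Section~\ref{sec_conclude} concludes. All proofs are in the appendices.

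\section{Reinforcement Learning for Long-Run CVaR}\label{sec_prob_alg}
We first relate locally optimal policies to the local minimizers of a function of one variable. We then recall the recursions and specify their step sizes.

\subsection{Preliminaries}\label{sec_prob}
The state space $\mathcal S$ and the action sets $\mathcal A(s)$ are finite, and $\sr\in\mathcal S$ is any fixed reference state. Given the past and the current pair $(s,a)$, the cost $C(s,a)$ and the next state have a joint law that depends only on $(s,a)$. Its marginals are the distribution function $F(\cdot;s,a)$ and the vector $p(\cdot\mid s,a)$. Let $\D$ be the set of stationary randomized policies and $\D_0$ the set of deterministic ones. We write $x^\pm=\max\{\pm x,0\}$.

\begin{assumption}\label{A.cost}
For some $m\ge2$, $\E|C(s,a)|^m<\infty$ for all $(s,a)$.
\end{assumption}
\begin{assumption}\label{A.chain}
Every $b\in\D_0$ induces an irreducible Markov chain.
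\end{assumption}

Each $d\in\D$ then has a unique stationary distribution $\mu^d$, which is positive and continuous in $d$. Put $\pi^d(s,a)=\mu^d(s)d(s,a)$ and $F^d(v)=\sum_{s,a}\pi^d(s,a)F(v;s,a)$. Fix a level $\phi\in(0,1)$. Let $\VaR^d=\inf\{v:F^d(v)\ge\phi\}$, and let $\CVaR^d$ be the average of the quantiles of $F^d$ over the levels in $(\phi,1)$. The objective is to minimize $\CVaR^d$. A policy is \emph{locally optimal} if it minimizes $\CVaR^d$ over a neighborhood of itself in $\D$.

\begin{assumption}\label{A.growth}
For each $b\in\D_0$ there is $c>0$ such that $|F^b(v)-\phi|\ge c|v-\VaR^b|$ for all $v$ near $\VaR^b$.
\end{assumption}

\begin{remark}
Assumptions~1, 2, and~4 of \citet{wang} imply Assumptions~\ref{A.cost}--\ref{A.growth} with $m=2$. Their machine replacement model, which violates their contraction condition, also satisfies ours. Moreover, for arbitrary cost laws, Assumption~\ref{A.growth} holds for Lebesgue almost every $\phi$. Indeed, the quantile function of $F^b$ is monotone and so has a finite derivative at almost every $\phi$. If $L$ exceeds this derivative, then $F^b(\VaR^b+Lh)\ge\phi+h$ and $F^b(\VaR^b-Lh)<\phi-h$ for small $h>0$.
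\end{remark}

For a threshold $v$, define $\tilde c(v,s,a)=v+\E[(C(s,a)-v)^+]/(1-\phi)$ and
\begin{gather*}
\Psi_d(v)=\sum_{s,a}\pi^d(s,a)\tilde c(v,s,a),\qquad g(v)=\min_{d\in\D}\Psi_d(v),\\
(\mathcal T_vQ)(s,a)=\tilde c(v,s,a)+\sum_{s'}p(s'\mid s,a)\min_{a'}Q(s',a')-\min_{a'}Q(\sr,a').
\end{gather*}
The function $\Psi_d$ is convex. Its right derivative and its minimum are \citep{ru}
\begin{equation}\label{Eq.RU}
\Psi_d'(v)=\frac{F^d(v)-\phi}{1-\phi},\qquad \CVaR^d=\min_v\Psi_d(v)=\Psi_d(\VaR^d).
\end{equation}
Hence $\min_d\CVaR^d=\min_vg(v)$, as observed by \citet{xia}.

We use the following standard consequences of Assumption~\ref{A.chain} \citep[Chapter~8]{puterman}. The set $\{\pi^d:d\in\D\}$ is the polytope of probability vectors $\pi$ satisfying
\begin{equation}\label{Eq.flow}
\sum_a\pi(s',a)=\sum_{s,a}\pi(s,a)p(s'\mid s,a),\qquad s'\in\mathcal S,
\end{equation}
and it is the convex hull of $\{\pi^b:b\in\D_0\}$. The operator $\mathcal T_v$ has a unique fixed point $Q(v)$, and $\min_aQ(v)(\sr,a)=g(v)$. With $A_v(s,a)=Q(v)(s,a)-\min_{a'}Q(v)(s,a')$, averaging the fixed point equation under $\pi^d$ gives
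\begin{equation}\label{Eq.adv}
\Psi_d(v)-g(v)=\sum_{s,a}\pi^d(s,a)A_v(s,a).
\end{equation}
Let $\D(v)$ be the set of policies that use only actions with $A_v(s,a)=0$. By \eqref{Eq.adv}, $d\in\D(v)$ if and only if $\Psi_d(v)=g(v)$.

Let $T=\min\{t\ge1:s_t=\sr\}$, and let $w(s)$ be the largest expected value of $T$ from $s_0=s$. The theory of stochastic shortest paths \citep[Section~2.2]{bt} gives $w(s)<\infty$ and, for all $(s,a)$,
\begin{gather}
\sum_{s'\ne\sr}p(s'\mid s,a)w(s')\le w(s)-1,\label{Eq.w}\\
Q(v)(s,a)=\min_{b\in\D_0}\E^b\Big[\sum_{t<T}\tilde c(v,s_t,a_t)-(T-1)g(v)\Bigm| s_0=s,\ a_0=a\Big].\label{Eq.ssp}
\end{gather}

Fix $\underline v<\overline v$ and $\eta_v>0$ such that $F(\underline v;s,a)\le\phi-\eta_v$ and $F(\overline v;s,a)\ge\phi+\eta_v$ for all $(s,a)$. Put $V=[\underline v-1,\overline v+1]$. The next proposition describes $g$. Part~(b) says that, away from a finite set, every nearly optimal policy moves the VaR estimate in a direction of descent.

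\begin{proposition}\label{prop_g}
Under Assumptions~\ref{A.cost}--\ref{A.growth}, there are a nonempty finite set $Z\subset[\underline v,\overline v]$ and constants $c_1,K_1>0$ with the following properties.
\begin{enumerate}[label=\upshape(\alph*)]
\item The function $g$ is strictly monotone on each component of $\mathbb R\setminus Z$. It decreases on the leftmost component and increases on the rightmost one.
\item Let $g$ decrease on the component $(x,x')$. If $\eta>0$, $v\in V$, $x+K_1\eta\le v\le x'-K_1\eta$, and $\Psi_d(v)\le g(v)+\eta$, then
\[
\phi-F^d(v+\eta)-\eta\ge c_1(x'-v).
\]
If $g$ increases on $(x,x')$, the same conditions give $\phi-F^d(v-\eta)+\eta\le-c_1(v-x)$.
\item If $x$ is a local minimizer of $g$, then every $d\in\D(x)$ is locally optimal, with $\VaR^d=x$ and $\CVaR^d=g(x)$.
\end{enumerate}
\end{proposition}

\subsection{Algorithm}\label{sec_alg}
Let $\Pi$ be the projection onto $[-Q_{\max},Q_{\max}]$, let $\Pi_n$ be the Euclidean projection onto the probability vectors with all entries at least $\epsilon_n$, and let $\delta(a)$ be the point mass at $a$. The initial values $s_0,v_0,Q_0,d_0$ are arbitrary, subject to $\|Q_0\|_\infty\le Q_{\max}$ and $d_0(s,a)\ge\epsilon_0$. At iteration $n$, Algorithm~1 of \citet{wang} draws $a_n\sim d_n(s_n)$, observes the cost $C_n$ and the state $s_{n+1}$, and sets
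\begin{align}
v_{n+1}&=v_n+\alpha_n\big(\phi-\I\{C_n\le v_n\}\big),\label{Eq.v}\\
Q_{n+1}(s_n,a_n)&=\Pi\big((1-\beta_n(s_n,a_n))Q_n(s_n,a_n)+\beta_n(s_n,a_n)G_n\big),\label{Eq.Q}\\
d_{n+1}(s)&=\Pi_n\big[(1-\gamma_n)d_n(s)+\gamma_n\delta\big(\arg\min_aQ_{n+1}(s,a)\big)\big],\qquad s\in\mathcal S,\label{Eq.d}
\end{align}
where
\[
G_n=v_n+\frac{(C_n-v_n)^+}{1-\phi}+\min_aQ_n(s_{n+1},a)-\min_aQ_n(\sr,a).
\]
The other Q entries do not change. Ties are broken by a fixed rule, and the action selected in \eqref{Eq.d} is called greedy. Our inputs are built from the sequences
\[
\bar\alpha_n=\frac{\bar\alpha_0}{(n+1)^{p_\alpha}},\qquad
\gamma_n=\frac{\gamma_0}{(n+1)^{p_\gamma}},\qquad
\epsilon_n=\frac{\epsilon_0}{(n+1)^{p_\epsilon}}
\]
and a small parameter $\kappa>0$.

\textbf{Q estimation.} We take
\[
\beta_n(s,a)=\frac{\bar\beta_n(s)}{d_n(s,a)},\qquad
\bar\beta_n(s)=\begin{cases}\beta_0(n+1)^{-p_\beta},&s\ne\sr,\\ \beta_0(n+1)^{-p_r},&s=\sr,\end{cases}
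\]
with $p_\beta<p_r$. The division compensates for rare visits to nongreedy actions. The larger exponent keeps the subtracted term in $G_n$ nearly constant while the other entries settle.

\textbf{VaR estimation.} We take $\alpha_n=\bar\alpha_n+\chi_n\sigma_n$, where $\chi_n\in\{0,1\}$ indicates a \emph{long step}. Put
\[
\sigma_n=(n+1)^{-\kappa/2},\qquad\theta_n=(n+1)^{6\kappa-1},\qquad L_n=\lceil n^{p_\alpha+\kappa}\rceil .
\]
A long step at iteration $k$ forbids long steps in the next $L_{k+1}$ iterations. Let $R_n=0$ if a long step is forbidden at $n$, and $R_n=1$ otherwise. Then $\chi_n=R_n\iota_n$, where the $\iota_n$ are Bernoulli variables with means $\theta_n$, independent of each other and of all other sources of randomness. The whole sequence $\{\alpha_n\}$ can thus be drawn in advance.

\textbf{Policy update.} We take $p_\gamma<p_\alpha$, so that the policy becomes nearly greedy before the VaR estimate has moved far. This reverses the condition $\gamma_n=o(\alpha_n)$ of \citet{wang}.

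\section{Convergence Analysis}\label{sec_converge}
We study the Q estimator first, then the VaR estimator, and finally the policy. Two conditions on the inputs are needed.

\begin{assumption}\label{A.step}
The constants satisfy $\bar\alpha_0>0$, $0<\gamma_0<1$, $p_\gamma>0$, $0<\beta_0\le\epsilon_0\le1/\max_s|\mathcal A(s)|$, and
\[
0<8\kappa\le\min\Big\{p_\epsilon,\ p_\beta-\frac{1+p_\epsilon}2,\ p_r-p_\beta,\ p_\alpha-p_r,\ p_\alpha-p_\gamma,\ 1-p_\alpha\Big\}.
\]
\end{assumption}
\begin{assumption}\label{A.proj}
$Q_{\max}\ge\sup_{v\in V}\|Q(v)\|_\infty$.
\end{assumption}

\begin{remark}
Assumption~\ref{A.step} does not involve the unknown model, and it can be met for every $p_\epsilon\in(0,1)$. One choice is $(p_\epsilon,p_\beta,p_r,p_\gamma,p_\alpha)=(0.2,0.7,0.8,0.8,0.9)$ with $\kappa=1/80$. Since $d_n(s,a)\ge\epsilon_n$, it implies $\beta_n(s,a)\le(n+1)^{-8\kappa}$. By \eqref{Eq.ssp}, Assumption~\ref{A.proj} holds if $Q_{\max}\ge2\max_sw(s)\cdot\max_{v\in V,s,a}|\tilde c(v,s,a)|$.
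\end{remark}

Below, $c$ and $K$ denote positive constants that may change from line to line. They depend on the model and the inputs, but not on the time indices or the sample path. Numbered constants are fixed. Statements involving $N$ hold for all $N$ above a constant of the same kind. Appendix~\ref{app_aux} defines increasing events $\Omega_N$ on which finitely many martingales have small oscillation after time $N$. On these events the analysis is deterministic.

\begin{lemma}\label{lem_events}
Under Assumptions~\ref{A.cost}--\ref{A.step}, $\PP(\Omega_N^c)\le KN^{-m\kappa}$. Moreover, there is an integer $K_0\ge1$ such that, on $\Omega_N$, $v_n\in V$ for all $n\ge K_0N$.
\end{lemma}

\subsection{Asymptotic Behavior of the $Q$-function Estimator}
The first theorem shows that the Q estimator reaches its target quickly whenever the threshold is nearly constant. It needs no contraction of $\mathcal T_v$ and no accuracy at the start of the interval, so it can be applied again after each long step.

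\begin{theorem}\label{th_Q}
Under Assumptions~\ref{A.cost}--\ref{A.proj}, the following holds on $\Omega_N$. Let $N\le n<n'\le2n$, $u\in V$, and $n^{-\kappa}\le\eta\le1$. If $|v_k-u|\le\eta$ for $n\le k<n'$, then
\[
\|Q_k-Q(u)\|_\infty\le K\eta\qquad\text{for }n+n^{p_\alpha-3\kappa}\le k\le n'.
\]
\end{theorem}

\subsection{Asymptotic Behavior of the VaR Estimator}
Theorem~\ref{th_Q} and Proposition~\ref{prop_g} imply that $v_n$ eventually crosses each component of $\mathbb R\setminus Z$ only in the direction in which $g$ decreases. The long steps prevent it from staying near a point of $Z$ from which further descent is possible.

\begin{theorem}\label{th_v}
Under Assumptions~\ref{A.cost}--\ref{A.proj}, on $\Omega_N$ there is a local minimizer $v^*$ of $g$ such that $|v_n-v^*|\le Kn^{-\kappa/2}$ for all $n\ge KN$.
\end{theorem}

\subsection{Convergence of the Policy Recursion}
We can now state the main result.

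\begin{theorem}\label{th_opt}
Under Assumptions~\ref{A.cost}--\ref{A.proj}, for arbitrary initial values, there are a random local minimizer $v^*$ of $g$ and a random time $\tau$ with
\[
\PP(\tau>n)\le Kn^{-m\kappa},\qquad n\ge1,
\]
such that, almost surely, the following statements hold for all $n\ge\tau$.
\begin{enumerate}[label=\upshape(\alph*)]
\item $|v_n-v^*|+\|Q_n-Q(v^*)\|_\infty\le Kn^{-\kappa/2}$.
\item The greedy policy of $Q_n$ belongs to $\D(v^*)$. In particular, it is locally optimal among stationary randomized policies, its VaR is $v^*$, and its CVaR is $g(v^*)$.
\item $d_n(s,a)=\epsilon_{n-1}$ whenever $A_{v^*}(s,a)>0$, and $0\le\CVaR^{d_n}-g(v^*)\le Kn^{-p_\epsilon}$.
\end{enumerate}
If no two deterministic policies have both the same VaR and the same CVaR, then $d_n$ converges almost surely to a locally optimal deterministic policy at rate $O(n^{-p_\epsilon})$. If $g$ has only one local minimizer, then the policies in $\D(v^*)$ are globally optimal.
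\end{theorem}

\begin{remark}
When $\D(v^*)$ is a single policy, that policy has a strict action gap. Both the gap and the late entry assumed by \citet{wang} are then consequences of Theorem~\ref{th_opt}. The bound on $\tau$ covers the whole run from iteration zero. If the costs have moments of all orders, then so does $\tau$. The constants depend on the model, and we have not optimized the exponents involving $\kappa$.
\end{remark}

\subsection{Extension to Mean CVaR Optimization}
For $\lambda\ge0$, let $J_\lambda(d)=\CVaR^d+\lambda\sum_{s,a}\pi^d(s,a)\E[C(s,a)]$. To minimize $J_\lambda$, add $\lambda C_n$ to $G_n$. Define $\Psi_d$, $g$, $Q(v)$, $A_v$, and $\D(v)$ with $\tilde c(v,s,a)+\lambda\E[C(s,a)]$ in place of $\tilde c(v,s,a)$.

\begin{corollary}\label{cor_mean}
With these definitions and under Assumptions~\ref{A.cost}--\ref{A.proj}, Theorems~\ref{th_Q}--\ref{th_opt} hold with $J_\lambda$ in place of CVaR.
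\end{corollary}

\section{A Model with Persistent Cycles}\label{sec_cycle}
It is natural to ask whether the entry condition could be removed while keeping the original step sizes. \citet[Proposition~2]{wang} verify their step size conditions for the power sequences $\gamma_n,\epsilon_n$ above together with
\begin{equation}\label{Eq.old}
\begin{gathered}
\alpha_n=\bar\alpha_n,\qquad\beta_n(s,a)=\beta_0\big(N_n(s,a)+1\big)^{-p_\beta},\qquad0<\beta_0<1,\\
p_\beta>1/2,\qquad p_\epsilon>0,\qquad p_\beta+p_\epsilon<p_\alpha<p_\gamma<1,
\end{gathered}
\end{equation}
where $N_n(s,a)$ counts the visits to $(s,a)$ up to and including iteration $n$. The answer is negative for every choice of these exponents.

\begin{theorem}\label{th_cycle}
Let $\phi=1/2$ and $\epsilon_0=10^{-4}$. There are a model and an initial policy $d_0$ with the following property. Fix inputs as in \eqref{Eq.old}, a sufficiently large $Q_{\max}$, and the other initial values, and let $\gamma_0$ vary in $(0,1/40]$. Then Assumptions~1--6 of \citet{wang} hold. However, with probability tending to one as $\gamma_0\to0$,
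\[
\liminf_{n\to\infty}\VaR^{d_n}\le-5/2,\qquad\limsup_{n\to\infty}\VaR^{d_n}\ge5/2,
\]
and $d_n$ returns infinitely often to a compact set that contains no locally optimal policy.
\end{theorem}

The model contains two long chains of decision states. The left chain should be switched on when the VaR is low, and the right chain when it is high. A chain has little effect on the cost distribution when it is fully on or fully off. When it is almost off, it pulls the VaR strongly toward its own side. The incremental update takes each chain through this intermediate range, so the VaR is sent back and forth. The same model satisfies Assumptions~\ref{A.cost}--\ref{A.growth}, and Theorem~\ref{th_opt} applies to it under our step sizes.

\section{Conclusions}\label{sec_conclude}
The convergence of the long-run CVaR recursions depends on the order of their time scales. With the policy slowest, they can cycle even under contraction and a strict action gap. With the VaR slowest, a slower update at the reference state, and rare long steps, they identify a locally optimal policy almost surely from any initial condition. When $g$ has several local minimizers, our result does not determine which one is reached. Models in which some policies are reducible are also outside its scope.

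\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Auxiliary Results}\label{app_aux}
Let $\mathscr F_n$ be the history before $a_n$ and $\iota_n$ are revealed. Put $I_k(s,a)=\I\{s_k=s,a_k=a\}$ and $\zeta_k=G_k-(\mathcal T_{v_k}Q_k)(s_k,a_k)$. Let $\omega_k$ stand for any of the sequences $\bar\alpha_k$ and $\bar\beta_k(s)$. Let $J_k$ stand for the constant one or for any of
\[
J_k^{x,+}=\I\{C_k>v_k,\ v_k\ge x-\phi\sigma_k/2\},\quad
J_k^{x,-}=\I\{C_k\le v_k,\ v_k\le x+(1-\phi)\sigma_k/2\},\quad x\in Z.
\]
The following are finitely many martingale difference sequences:
\begin{align}
&\omega_k\big[\I\{s_{k+1}=s'\}-p(s'\mid s_k,a_k)\big],\tag{M1}\\
&\bar\alpha_k\big[I_k(s,a)-\I\{s_k=s\}d_k(s,a)\big],\tag{M2}\\
&\bar\alpha_k\big[\I\{C_k\le v_k\}-F(v_k;s_k,a_k)\big],\tag{M3}\\
&\bar\beta_k(s)\big[I_k(s,a)/d_k(s,a)-\I\{s_k=s\}\big],\tag{M4}\\
&\beta_k(s,a)I_k(s,a)\zeta_k,\tag{M5}\\
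&(\chi_k/\theta_k-R_k)J_k/(k+1).\tag{M6}
\end{align}
Let $\Omega_N$ be the event that each of these sequences $\{\xi_k\}$ satisfies $|\sum_{k=n}^{n'}\xi_k|\le n^{-2\kappa}$ for all $n'\ge n\ge N$.

\begin{lemma}\label{lem_mart}
Under Assumptions~\ref{A.cost}--\ref{A.step}, $\PP(\Omega_N^c)\le KN^{-m\kappa}$.
\end{lemma}
\begin{proof}
The positive part is Lipschitz and $Q_k$ is bounded, so $|\zeta_k|\le K(1+|C_k|)$ whatever the value of $v_k$. Let $j\in\{2,m\}$. Action $a$ is selected with probability $d_k(s,a)\ge\epsilon_k$, so (M1)--(M5) satisfy $\E[|\xi_k|^j\mid\mathscr F_k]\le Kk^{-jp_\beta+(j-1)p_\epsilon}$. By Assumption~\ref{A.step},
\[
jp_\beta-(j-1)p_\epsilon\ge1+(j/2-1)(1-p_\epsilon)+8j\kappa .
\]
For (M6), the conditional moment is at most $K\theta_k^{1-j}k^{-j}\le Kk^{-1-6(j-1)\kappa}$. In all cases it is at most $Kk^{-1-3j\kappa}$. The Burkholder--Rosenthal inequality \citep{burk} gives
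\[
\E\sup_{n'\ge n}\Big|\sum_{k=n}^{n'}\xi_k\Big|^m\le K\E\Big(\sum_{k\ge n}\E[\xi_k^2\mid\mathscr F_k]\Big)^{m/2}+K\sum_{k\ge n}\E|\xi_k|^m\le Kn^{-3m\kappa}.
\]
For $n=2^iN$, the supremum therefore exceeds $(2n)^{-2\kappa}/2$ with probability at most $Kn^{-m\kappa}$. If this happens for no $i\ge0$ and no sequence, then $\Omega_N$ holds. Summing the probabilities completes the proof.
\end{proof}

\begin{lemma}\label{lem_freq}
On $\Omega_N$, let $N\le n<n'$, and let all sums run over $n\le k<n'$. Put $t=\sum\omega_k$ and $\hat\pi=t^{-1}\sum\omega_kI_k$. There is $d\in\D$ with $\|\hat\pi-\pi^d\|_1\le Kn^{-2\kappa}/t$. Moreover, for all $(s,a)$,
\begin{equation}\label{Eq.gain}
c\sum\bar\beta_k(s)-Kn^{-2\kappa}\le\sum\frac{\bar\beta_k(s)I_k(s,a)}{d_k(s,a)}\le\sum\bar\beta_k(s)+n^{-2\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\omega_k$ decreases, summation by parts gives $|\sum\omega_k(\I\{s_{k+1}=s'\}-\I\{s_k=s'\})|\le\omega_n$. By (M1), the probability vector $\hat\pi$ thus satisfies \eqref{Eq.flow} up to an error $Kn^{-2\kappa}/t$. The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints \citep{hoffman}. This gives $d$. Taking $\omega_k=\bar\beta_k(s)$ and using $\min_d\mu^d(s)>0$, we get $\sum\bar\beta_k(s)\I\{s_k=s\}\ge ct-Kn^{-2\kappa}$. Both inequalities in \eqref{Eq.gain} now follow from (M4).
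\end{proof}

\begin{lemma}\label{lem_scalar}
Let $x_{k+1}=\Pi(x_k+\beta_k(y_k-x_k)+\xi_k)$ for $n\le k<n'$, where $|x_n|\le Q_{\max}$ and $\beta_k\in[0,1]$. Suppose that each $\beta_k(y_k-x_k)$ and each sum of consecutive $\xi_k$ is at most $\Delta$ in absolute value.
\begin{enumerate}[label=\upshape(\alph*)]
\item $|x_{n'}-x_n|\le\Delta+\sum\beta_k|y_k-x_k|$.
\item If $U\ge-Q_{\max}$ and $y_k\le U$ whenever $x_k>U$, then $x_{n'}\le U+2\Delta+2Q_{\max}\exp(-\sum\beta_k)$. The symmetric lower bound holds if $U\le Q_{\max}$ and $y_k\ge U$ whenever $x_k<U$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x_{k+1}>-Q_{\max}$, then the projection at step $k$ has not increased its argument. For (a), assume by symmetry that $x_{n'}>x_n$, and sum the increments from the last index at which $x_k\le x_n$.

For (b), assume $x_{n'}>U$, and let $j\ge n$ be the smallest index such that $x_j,\dots,x_{n'}$ all exceed $U$. For $k\ge j$ we have $x_{k+1}-U\le(1-\beta_k)(x_k-U)+\xi_k$. If $j=n$, then $x_j-U\le2Q_{\max}$. Otherwise $x_j-U\le\Delta+\xi_{j-1}$. After repeated substitution, $\xi_k$ has the coefficient $\prod_{k<i<n'}(1-\beta_i)$, which lies in $[0,1]$ and is nondecreasing in $k$. Summation by parts bounds the total contribution of the $\xi_k$ by $\Delta$, and (b) follows.
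\end{proof}

\begin{lemma}\label{lem_policy}
Let $n\ge N$ and $n'\ge n+n^{p_\alpha-3\kappa}$. If $a$ is not greedy at $s$ in any iteration $k\in[n,n')$, then $d_{n'}(s,a)=\epsilon_{n'-1}$.
\end{lemma}
\begin{proof}
For a probability vector $x$, the projection $\Pi_k[x]$ has entries $\max\{x(a)-t,\epsilon_k\}$ for some $t\ge0$. Hence $d_{k+1}(s,a)\le\max\{(1-\gamma_k)d_k(s,a),\epsilon_k\}$. Since $p_\gamma<1$, we have $(1-\gamma_k)\epsilon_{k-1}/\epsilon_k\le e^{-\gamma_k/2}$ for $k\ge N$. The ratio $r_k=d_k(s,a)/\epsilon_{k-1}\ge1$ therefore satisfies $r_{k+1}\le\max\{e^{-\gamma_k/2}r_k,1\}$. As $r_n\le Kn$ and $\sum_{k=n}^{n'-1}\gamma_k\ge cn^{5\kappa}$, we obtain $r_{n'}=1$.
\end{proof}

\section{Proofs for Section~\ref{sec_prob_alg}}
\begin{proof}[Proof of Proposition~\ref{prop_g}]
By Assumption~\ref{A.growth} and monotonicity of $F^b$, there is $c_0>0$ such that $|F^b(v)-\phi|\ge c_0|v-\VaR^b|$ for all $b\in\D_0$ and $v\in V$. By \eqref{Eq.RU}, $\Psi_b$ strictly decreases to the left of $\VaR^b$ and strictly increases to its right. Also, $g=\min_{b\in\D_0}\Psi_b$.

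(a) The points $\VaR^b$ divide the line into finitely many open intervals. On one of them, let $\D_+$ contain the $b\in\D_0$ whose VaR lies to the right, and let $\D_-$ contain the others. On the two unbounded intervals, one of these sets is empty and the claim is immediate. On a bounded interval, $\min_{\D_+}\Psi_b$ strictly decreases and $\min_{\D_-}\Psi_b$ strictly increases, so they cross at most once. Let $Z$ consist of the points $\VaR^b$ and these crossing points.

(b) We treat the decreasing case, as the other is symmetric. On $(x,x')$ and at its finite endpoints, $g=\min_{\D_+}\Psi_b$. For $b\in\D_+$ and $u\in V$ with $u<x'$, we have $\phi-F^b(u)\ge c_0(x'-u)$. Write $\pi^d$ as a convex combination of the $\pi^b$, and let $\varpi$ be the total weight of $\D_-$. Then
\begin{equation}\label{Eq.mix}
\phi-F^d(v+\eta)-\eta\ge(1-\varpi)c_0(x'-v-\eta)-\varpi-\eta .
\end{equation}
If $x=-\infty$, then $\varpi=0$. Otherwise, each $b\in\D_-$ satisfies
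\[
\Psi_b(v)-g(v)\ge g(x)-g(v)\ge c_0\int_x^v(x'-u)\,du\ge\frac{c_0}2(v-x)(x'-x).
\]
The second inequality applies \eqref{Eq.RU} to a policy in $\D_+$ that attains $g(x)$. Since $\Psi_d(v)-g(v)\le\eta$ and $(v-x)(x'-v)\ge K_1\eta(x'-x)/2$, it follows that
\[
\varpi\le\frac{2\eta}{c_0(v-x)(x'-x)}\le\frac{4(x'-v)}{c_0K_1(x'-x)^2}.
\]
We also have $\eta\le(x'-v)/K_1$, and $x'-v$ is at most the length of $V$. For $K_1$ large, the right side of \eqref{Eq.mix} is therefore at least $c_0(x'-v)/2$.

(c) Let $b\in\D(x)$ be deterministic. Near $x$ we have $\Psi_b\ge g\ge g(x)=\Psi_b(x)$, so $x=\VaR^b$. For $d\in\D(x)$, the vector $\pi^d$ is a convex combination of such $\pi^b$. Thus $F^d(x-\eta)<\phi<F^d(x+\eta)$ for all $\eta>0$, which gives $\VaR^d=x$ and $\CVaR^d=g(x)$. Choose $\eta$ such that $g\ge g(x)$ on $[x-\eta,x+\eta]$. The two strict inequalities persist for $d'$ near $d$. Hence $|\VaR^{d'}-x|\le\eta$ and $\CVaR^{d'}\ge g(\VaR^{d'})\ge g(x)$.
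\end{proof}

\section{Proofs for Section~\ref{sec_converge}}
\begin{proof}[Proof of Lemma~\ref{lem_events}]
The probability bound is Lemma~\ref{lem_mart}. The sum of $\bar\alpha_i$ over the forbidden iterations after a long step at $k$ is at least $c(k+1)^\kappa$. Applying this to every long step in $[j,n)$ except the last gives
\[
\sum_{k=j}^{n-1}\chi_k\sigma_k\le\sigma_j+K(j+1)^{-\kappa}\sum_{k=j}^{n-1}\bar\alpha_k .
\]
In particular, $|v_N|\le KN^{1-p_\alpha}$. On $\Omega_N$, if $j\ge N$ and $v_k>\overline v$ for $j\le k\le n$, then this bound and (M3) yield
\[
v_n\le v_j-\frac{\eta_v}2\sum_{k=j}^{n-1}\bar\alpha_k+\sigma_j+j^{-2\kappa}.
\]
If $K_0$ is large and $n\ge K_0N$, the choice $j=N$ contradicts $v_n>\overline v$. Hence, when $v_n>\overline v$, there is a last index $j-1\in[N,n)$ with $v_{j-1}\le\overline v$. Then $v_n\le\overline v+\alpha_{j-1}+\sigma_j+j^{-2\kappa}\le\overline v+1$. The lower bound is symmetric.
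\end{proof}

The next proof treats positive and negative errors separately. An estimate of $g$ that is too low can only raise the targets, and one that is too high can only lower them. This sign relation takes the place of contraction at the reference state. The successive bounds in Step~1 follow the method of \citet{tsi}.

\begin{proof}[Proof of Theorem~\ref{th_Q}]
Write $\bar Q=Q(u)$, $Y_k=\mathcal T_{v_k}Q_k$, $W=\max_sw(s)$, and
\[
z_k=\min_aQ_k(\sr,a)-g(u),\qquad E_k^\pm=\max_{s\ne\sr,\,a}\frac{(Q_k(s,a)-\bar Q(s,a))^\pm}{w(s)},
\]
with $E_k^\pm=0$ if there is only one state. The fixed point equation, \eqref{Eq.w}, and Lipschitz continuity of $\tilde c$ in $v$ give, for all $(s,a)$,
\begin{equation}\label{Eq.sign}
\pm\big(Y_k-\bar Q\big)(s,a)\le(w(s)-1)E_k^\pm+z_k^\mp+K\eta .
\end{equation}
The targets $Y_k$ are bounded. By (M5), each entry satisfies the conditions of Lemma~\ref{lem_scalar} with gains $\beta_k(s,a)I_k(s,a)$ and $\Delta=n^{-2\kappa}\le\eta$. Assumption~\ref{A.proj} makes all levels $U$ used below admissible.

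\emph{Step 1: entries outside the reference state.} Let $h_1=\lceil n^{p_\beta+\kappa}\rceil$ and $H=\lceil W\log n\rceil$. Fix $k\in[n+Hh_1,n']$. By \eqref{Eq.gain}, a reference entry has total gain at most $n^{-\kappa}$ on $[k-Hh_1,k)$. Lemma~\ref{lem_scalar}(a) gives $|z_i-z_k|\le K\eta$ on this interval. Every other entry has total gain at least $cn^\kappa$ over any $h_1$ consecutive iterations in it.

Suppose that $E_i^+\le B$ for $j\le i\le k$, where $j\ge k-Hh_1$. Apply \eqref{Eq.sign} and Lemma~\ref{lem_scalar}(b) with $U=\bar Q(s,a)+(w(s)-1)B+z_k^-+K\eta$. This gives
\[
E_i^+\le(1-1/W)B+z_k^-+K\eta,\qquad j+h_1\le i\le k,
\]
with $K$ independent of $B$ and $j$. Start from $B=2Q_{\max}$, repeat $H$ times, and note that $(1-1/W)^H\le1/n$. The same argument applies to $E^-$. We obtain
\begin{equation}\label{Eq.fast}
E_k^\pm\le K(z_k^\mp+\eta),\qquad\pm\big(Y_k-\bar Q\big)(\sr,a)\le K(z_k^\mp+\eta),
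\end{equation}
where the second bound follows from the first and \eqref{Eq.sign}, for $k<n'$.

\emph{Step 2: entries at the reference state.} Let $h_2=\lceil n^{p_r+\kappa}\rceil$. Each reference entry has total gain at least $cn^\kappa$ over $h_2$ consecutive iterations in $[n,2n]$. We apply Lemma~\ref{lem_scalar}(b) three times.

If $Q_k(\sr,a)<g(u)$, then $z_k^+=0$, and \eqref{Eq.fast} gives $Y_k(\sr,a)\ge g(u)-K\eta$. The lower bound in the lemma, with $U=g(u)-K\eta$, shows that $z_k^-\le K\eta$ for $k\ge n+Hh_1+h_2$.

From that time, $Y_k(\sr,a)\le\bar Q(\sr,a)+K\eta$. After $h_2$ more iterations, $Q_k(\sr,a)\le\bar Q(\sr,a)+K\eta$ for all $a$, and hence $z_k^+\le K\eta$.

From then on, $Y_k(\sr,a)\ge\bar Q(\sr,a)-K\eta$. After $h_2$ more iterations, $Q_k(\sr,a)\ge\bar Q(\sr,a)-K\eta$.

Now $|z_k|\le K\eta$, so \eqref{Eq.fast} controls the remaining entries. Since $Hh_1+3h_2\le n^{p_\alpha-3\kappa}$, the proof is complete.
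\end{proof}

Two lemmas prepare the proof of Theorem~\ref{th_v}. We work on $\Omega_N$ at times $n\ge K_0N$, so that $v_n\in V$. The \emph{block} at $n$ is $[n,n+\ell_n)$, where $\ell_n=\lceil n^{p_\alpha-\kappa}\rceil$. Its weight $t_n=\sum_{k=n}^{n+\ell_n-1}\bar\alpha_k$ satisfies $cn^{-\kappa}\le t_n\le Kn^{-\kappa}$.

\begin{lemma}\label{lem_block}
There is $K_2$ such that the following holds for every $\eta\ge K_2n^{-\kappa}$. We have $t_n\le\eta$. If the block at $n$ contains no long step, then there is $d\in\D$ with $\Psi_d(v_n)\le g(v_n)+\eta$ and
\[
\phi-F^d(v_n+\eta)-\eta\le\frac{v_{n+\ell_n}-v_n}{t_n}\le\phi-F^d(v_n-\eta)+\eta .
\]
\end{lemma}
\begin{proof}
Put $u=v_n$. On the block, $|v_k-u|\le t_n$. By Theorem~\ref{th_Q}, after the first $n^{p_\alpha-3\kappa}$ iterations every greedy action has $A_u(s,a)\le Kn^{-\kappa}$. By Lemma~\ref{lem_policy}, after the first $3n^{p_\alpha-3\kappa}$ iterations every action that violates this bound has probability $\epsilon_{k-1}\le Kn^{-\kappa}$. Thus $\sum_ad_k(s,a)A_u(s,a)\le Kn^{-\kappa}$, except on an initial part of the block whose weight is at most $Kn^{-2\kappa}t_n$.

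Let $\hat\pi$ and $d$ be given by Lemma~\ref{lem_freq} for the block, with $\omega_k=\bar\alpha_k$. Then $\|\hat\pi-\pi^d\|_1\le Kn^{-\kappa}$. Since $A_u$ is bounded, (M2) gives $\sum_{s,a}\hat\pi(s,a)A_u(s,a)\le Kn^{-\kappa}$. By \eqref{Eq.adv}, $\Psi_d(u)\le g(u)+Kn^{-\kappa}$. Finally, (M3) gives
\begin{equation}\label{Eq.drift}
\Big|\frac{v_{n+\ell_n}-v_n}{t_n}-\phi+\frac1{t_n}\sum_{k=n}^{n+\ell_n-1}\bar\alpha_kF(v_k;s_k,a_k)\Big|\le Kn^{-\kappa}.
\end{equation}
Bound $F(v_k;s,a)$ between $F(u-\eta;s,a)$ and $F(u+\eta;s,a)$, and replace $\hat\pi$ by $\pi^d$.
\end{proof}

Fix $r\in(0,1]$ such that distinct points of $Z$ are at least $4r$ apart. Put $K_3=K_1K_2$ and $K_4=(K_1+2)K_2$. Call $n$ \emph{quiet} if $[n,n+L_n)$ contains no long step. The iteration after a long step is always quiet.

\begin{lemma}\label{lem_pass}
Let $g$ decrease on the component $(x,x')$, where $x=-\infty$ is allowed.
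\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that $v_n\ge x+K_3n^{-\kappa}$ and that $[n,k)$ contains no long step. Then $v_k\ge\min\{v_n,x'\}-K_4n^{-\kappa}$. If also $k\ge n+L_n$, then $v_k\ge x'-K_4n^{-\kappa}$.
\item Suppose that $v_n\ge x+r$, or that $n$ is quiet and $v_n\ge x+K_3n^{-\kappa}$. Then $v_k\ge x'-2\sigma_n$ for all $k\ge2n$.
\end{enumerate}
The mirror statements hold for components on which $g$ increases.
\end{lemma}
\begin{proof}
(a) Put $\eta=K_2n^{-\kappa}$. Divide $[n,k)$ into consecutive blocks, starting at $n=n_0<n_1<\cdots$, and a possibly incomplete last block. Let $y_j=x'-v_{n_j}$, and suppose that $v_{n_j}\ge x+K_1\eta$. If $y_j\ge K_1\eta$, then Lemma~\ref{lem_block} and Proposition~\ref{prop_g}(b) give $y_{j+1}\le(1-c_1t_{n_j})y_j$. Otherwise $y_{j+1}\le(K_1+1)\eta$. In both cases $v_{n_{j+1}}\ge x+K_1\eta$. By induction,
\[
y_j\le\max\Big\{y_0^+\exp\Big(-c_1\sum_{i<j}t_{n_i}\Big),\ (K_1+1)\eta\Big\}.
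\]
The incomplete block changes the estimate by at most $\eta$, which proves the first claim. If $k\ge n+L_n$, the complete blocks have total weight at least $cn^\kappa$. Since $y_0$ is bounded, the second claim follows.

(b) First let $n$ be quiet with $v_n\ge x+K_3n^{-\kappa}$. Let $k_1<k_2<\cdots$ be the later long steps, so that $k_1\ge n+L_n$. By (a), $v_k\ge x'-K_4n^{-\kappa}$ for $n+L_n\le k\le k_1$. Suppose that this bound holds at $k_i$. Then $v_{k_i+1}\ge x'-K_4n^{-\kappa}-\bar\alpha_n-\sigma_n$, and $k_i+1$ is quiet. Part (a), applied at $k_i+1$, gives
\[
v_k\ge x'-2K_4n^{-\kappa}-\bar\alpha_n-\sigma_n\ge x'-2\sigma_n,\qquad k_i<k\le k_{i+1},
\]
as well as $v_{k_{i+1}}\ge x'-K_4n^{-\kappa}$. By induction, $v_k\ge x'-2\sigma_n$ for all $k\ge n+L_n$. If there is no further long step at some stage, the corresponding bound holds for all later $k$.

Now let $v_n\ge x+r$ with $n$ not quiet, and let $k_1<n+L_n$ be the next long step. By (a), $v_{k_1+1}\ge x+r/2$. Apply the preceding case at $k_1+1$, and note that $k_1+1+L_{k_1+1}\le2n$.
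\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_v}]
The \emph{bottom} of a component of $\mathbb R\setminus Z$ is the endpoint toward which $g$ decreases, and its \emph{top} is the other endpoint. Call $k\ge K_0N$ a \emph{departure time} for a component if $v_k$ lies in it at distance more than $r$ from its bottom, and the hypothesis of Lemma~\ref{lem_pass}(b), or its mirror version, holds for this component at $k$.

\emph{Step 1: a long interval without departures.} If $k$ is the first departure time for a component, then Lemma~\ref{lem_pass}(b) and $2\sigma_k<r$ show that all its departure times lie in $[k,2k)$. They meet at most two of the intervals $[4^iK_0N,4^{i+1}K_0N)$. There are $|Z|+1$ components. Hence there is $n$ with $K_0N\le n\le4^{2|Z|+2}K_0N$ such that $[n,4n)$ contains no departure time. On this interval, $v_k$ is within $r$ of $Z$. Since each increment is smaller than $r$, there is a single $x\in Z$ with $|v_k-x|\le r$ for all $k\in[n,4n)$.

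\emph{Step 2: the point $x$ is a local minimizer.} Otherwise, $x$ is the top of an adjacent component. Suppose that it is the top of the component on its right. The other case is symmetric and uses $J^{x,-}$ in place of $J^{x,+}$.

By (M6) with $J_k=1$, we have $\sum_{k=n}^{4n-1}\chi_k(k+1)^{-6\kappa}\le K$. Thus $[n,4n)$ contains at most $Kn^{6\kappa}$ long steps. Call $k\in[2n,3n)$ \emph{regular} if no long step lies within distance $L_{3n}$ of $k$. The number of times that are not regular is at most $Kn^{p_\alpha+7\kappa}\le Kn^{1-\kappa}$. A regular $k$ is quiet and has $R_k=1$. We claim that it also satisfies
\begin{equation}\label{Eq.close}
v_k\ge x-K_4n^{-\kappa}\ge x-\phi\sigma_k/2 .
\end{equation}
If $x$ is the bottom of the component on its left, this follows from Lemma~\ref{lem_pass}(a) applied at $k-L_{3n}\ge n$. If $x$ is the top of that component, then $v_k\le x-K_3k^{-\kappa}$ would make $k$ a departure time. This proves \eqref{Eq.close}.

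Summing \eqref{Eq.v} over $[2n,3n)$ gives
\[
\Big|\sum_{k=2n}^{3n-1}\bar\alpha_k\big(\I\{C_k>v_k\}-(1-\phi)\big)\Big|\le2r+Kn^{6\kappa}.
\]
On this interval $\bar\alpha_k$ is of order $n^{-p_\alpha}$, and $1-p_\alpha\ge8\kappa$. Hence each of the events $C_k>v_k$ and $C_k\le v_k$ occurs at least $cn$ times. Together with \eqref{Eq.close}, this shows that $R_kJ_k^{x,+}=1$ for at least $cn$ times in $[2n,3n)$. By (M6),
\[
\sum_{k=2n}^{3n-1}\frac{\chi_kJ_k^{x,+}}{(k+1)\theta_k}\ge\sum_{k=2n}^{3n-1}\frac{R_kJ_k^{x,+}}{k+1}-n^{-2\kappa}>0 .
\]
So some $k\in[2n,3n)$ has $\chi_k=J_k^{x,+}=1$. Then $k+1$ is quiet and $v_{k+1}\ge x+\phi\sigma_k/2\ge x+K_3(k+1)^{-\kappa}$. Since $v_{k+1}\le x+r$, this makes $k+1$ a departure time, a contradiction.

\emph{Step 3: convergence.} The point $x$ is the bottom of both adjacent components. Lemma~\ref{lem_pass}(b), applied to both at time $n$, gives $|v_k-x|\le2\sigma_n<r$ for $k\ge2n$. Thus $|v_k-x|\le r$ for all $k\ge n$. A second application at time $\lfloor k/2\rfloor$ gives $|v_k-x|\le2\sigma_{\lfloor k/2\rfloor}$ for $k\ge2n$. Take $v^*=x$.
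\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_opt}]
Work on $\Omega_N$, with $v^*=\lim_nv_n$ from Theorem~\ref{th_v}. For $n\ge KN$, apply Theorem~\ref{th_Q} on $[\lceil n/2\rceil,n]$ with $u=v^*$ and $\eta=Kn^{-\kappa/2}$. This gives (a).

Since $Z$ is finite, the positive values of $A_x(s,a)$ with $x\in Z$ have a positive minimum. By (a), every greedy action therefore has $A_{v^*}(s,a)=0$. Proposition~\ref{prop_g}(c) gives (b).

After doubling the starting time, Lemma~\ref{lem_policy} gives the first part of (c). By \eqref{Eq.RU} and \eqref{Eq.adv}, $\CVaR^{d_n}\le\Psi_{d_n}(v^*)\le g(v^*)+K\epsilon_{n-1}$. For each of the finitely many local minimizers $x$, Proposition~\ref{prop_g}(c) shows that $\CVaR^d\ge g(x)$ on an open set containing the compact set $\D(x)$. Since $d_n$ is within $K\epsilon_{n-1}$ of $\D(v^*)$, the lower bound in (c) follows.

Thus there are constants $K_5$ and $N_0$ such that (a)--(c) hold on $\Omega_N$ for $n\ge K_5N$, whenever $N\ge N_0$. Let $\tau=K_5\min\{N\ge N_0:\Omega_N\text{ holds}\}$. Lemma~\ref{lem_events} gives the tail bound, and in particular $\tau<\infty$ almost surely.

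All policies in $\D(v^*)$ have the same VaR and CVaR. Under the first additional condition, $\D(v^*)$ therefore consists of one deterministic policy, and (c) gives the convergence rate. Under the second, $g(v^*)=\min_vg(v)=\min_d\CVaR^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_mean}]
The added term is linear in $\pi^d$ and does not depend on $v$ or $Q$. Hence \eqref{Eq.RU}--\eqref{Eq.ssp} remain valid with $J_\lambda(d)$ in place of $\CVaR^d$. The Lipschitz constant of $\tilde c$ in $v$ is unchanged, and we still have $|\zeta_k|\le K(1+|C_k|)$. The preceding proofs use the objective and the sampled target only through these properties.
\end{proof}

\section{Proof for Section~\ref{sec_cycle}}
\begin{proof}[Proof of Theorem~\ref{th_cycle}]
We construct the model, show that accurate tracking forces a cycle, and then show that tracking is accurate uniformly in $\gamma_0$.

\emph{Step 1: the model.} Let $\psi$ be convex and piecewise linear on $[-3,3]$, with $|\psi|,|\psi'|\le1/2$. Consider the distribution function equal to $0$ below $-3$, to $(1+\psi')/2$ on $[-3,3)$, to $3/4$ on $[3,5+2\psi(3))$, and to $1$ afterward. For $\phi=1/2$, it has $\tilde c(v)=4+\psi(v)$ on $[-3,3]$. We specify each cost by such a \emph{penalty} $\psi$. All penalties below are multiplied by one small positive constant to meet the two bounds.

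Let $M=10^4$ and $\vartheta=1/(100M)$. The reference state has one action and zero penalty, and it is left with probability $1/(10M)$. The process then visits a switch state, a left chain of $M+1$ stages, and a right chain of $M+1$ stages, and returns to the reference state.
\begin{itemize}
\item The switch state has actions $+$ and $-$, with penalties $\pm v+\frac12(|v|-1)^+$.
\item The left chain has decision states $1,\dots,M,0$, in this order. Action \emph{off} has penalty $\vartheta(-v-2)^+$ and leads to the next decision state. Action \emph{on} has penalty $\vartheta(v+2)^+$, and the remaining stages are then spent in states with one action and zero penalty. At the last decision state, both actions end the chain, and \emph{on} has the additional penalty $e^{40}M(v+1)^+$.
\item The right chain is the same, with $v$ replaced by $-v$.
\end{itemize}
Every policy has $\mu^d(\sr)=10M/(12M+3)>1/2$. The remaining length of a chain does not depend on the actions, and its smallest remaining penalty is zero. By \eqref{Eq.ssp}, the minimizing action of $Q(v)$ is therefore the one with the smaller penalty. Apart from ties at the thresholds $0$, $-2$, and $2$, it is $+$ exactly when $v<0$, \emph{on} in the left chain exactly when $v<-2$, and \emph{on} in the right chain exactly when $v>2$.

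Describe a policy by $(x,y,z)$. Here $x=(x_0,\dots,x_M)$ and $z=(z_0,\dots,z_M)$ are the probabilities of \emph{on} in the left and right chains, and $(1+y)/2$ is the probability of $+$. Put $\Phi(x)=e^{40}Mx_0\prod_{i=1}^M(1-x_i)$. By \eqref{Eq.RU}, at $v\in\{\pm\frac12,\pm\frac32,\pm\frac52\}$ the number $F^d(v)-\frac12$ is a fixed positive multiple of
\begin{equation}\label{Eq.D}
y+\Phi(x)\I\{v>-1\}-\Phi(z)\I\{v<1\}+\tfrac12\operatorname{sgn}(v)\I\{|v|>1\}+\varrho,
\end{equation}
where $|\varrho|\le2(M+1)\vartheta<0.03$.

Now add independent $N(0,\varsigma^2)$ noise to each cost, and mix each transition vector with the uniform distribution using weight $\varsigma$. As $\varsigma\to0$, the values of $F^d$ at the six points converge uniformly in $d$, and the distance of $\VaR^d$ from $[-3,3]$ tends to zero uniformly. By \eqref{Eq.ssp}, $Q(v)$ converges uniformly on $[-4,4]$ to the unperturbed function, which is continuous. We can therefore fix $\varsigma>0$ and $\eta_0>0$ with two properties. First, \eqref{Eq.D} holds with $|\varrho|\le0.1$. Second, if $\|Q-Q(\VaR^d)\|_\infty\le\eta_0$, then $Q$ has the unique minimizing action listed above for $v=\VaR^d$ at every state whose threshold is at least $1/2$ away from $\VaR^d$. For such $Q$, evaluating \eqref{Eq.D} at $-1/2$, $-3/2$, and $-5/2$ gives three rules.
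\begin{enumerate}[label=(R\arabic*)]
\item If $\Phi(z)\le0.1$, and either $y\ge1/4$ or $\Phi(x)\ge2$, then $\VaR^d\le-1/2$. The greedy action is $+$ at the switch state and \emph{off} in the right chain.
\item If $y<1/4$, then $\VaR^d>-3/2$. The greedy action is \emph{off} in the left chain.
\item If $\Phi(z)\le0.1$ and $y\ge3/4$, then $\VaR^d\le-5/2$. The greedy action is \emph{on} in the left chain.
\end{enumerate}
The mirror rules, with $(x,y,z,v)$ replaced by $(z,-y,x,-v)$, also hold.

The costs now have all moments and continuous, bounded, positive densities, and all transition probabilities are positive. This gives Assumptions~1, 2, and~4 of \citet{wang}. For small $\varsigma$ we still have $\mu^d(\sr)>1/2$ for all $d$. By their Proposition~1, $\mathcal T_v$ is then a contraction with modulus $\rho_Q<1$ in a weighted maximum norm, which we denote by $\|\cdot\|_*$. The rest of their Assumptions~3 and~5 follows from \eqref{Eq.old}, their Proposition~2, and the choice of a large $Q_{\max}$. By (R1) and (R3), the deterministic policy with $x\equiv1$, $y=1$, and $z\equiv0$ selects the unique minimizing actions at its own VaR. This is their Assumption~6.

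\emph{Step 2: the cycle.} Write $|x|=\sum_{i=1}^Mx_i$, and call $x$ \emph{even} if $\max_ix_i\le2\min_ix_i$. An even vector has $|x|/2\le Mx_i\le2|x|$ for all $i$. If $|x|\le40$, then also $1-x_i\ge e^{-1.01x_i}$. Hence, for even $x$,
\begin{equation}\label{Eq.Phi}
|x|\ge48\ \Rightarrow\ \Phi(x)\le96e^{-8}<0.1,\qquad14\le|x|\le40\ \Rightarrow\ \Phi(x)\ge7e^{-0.4}>2 .
\end{equation}
Let $\mathcal L$ be the compact set of policies with $x$ even, $39\le|x|\le40$, and $z_i\ge1/2$ for all $i$. Let $\mathcal R$ be its mirror image. For $d\in\mathcal L$, (R1) shows that $d\notin\D(\VaR^d)$. Moving $\pi^d$ toward $\pi^b$ with $b\in\D(\VaR^d)$ then lowers $\Psi_{\cdot}(\VaR^d)$, and hence the CVaR. Thus $\mathcal L$ contains no locally optimal policy.

Suppose that $d_{n_0}\in\mathcal L$ and that
\begin{equation}\label{Eq.track}
\|Q_{n+1}-Q(\VaR^{d_n})\|_\infty\le\eta_0\qquad\text{for all }n\ge n_0 .
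\end{equation}
Write $d_n=(x^n,y^n,z^n)$ and $\Gamma_n=\prod_{k=n_0}^{n-1}(1-\gamma_k)$, which tends to zero. At a state with two actions, \eqref{Eq.d} replaces the probability $q$ of the nongreedy action by $\max\{(1-\gamma_n)q,\epsilon_n\}\le q$. Let $n_1$ be the first time with $\Gamma_n|z^{n_0}|<48$, and let $n_2$ be the first time with $\Gamma_n|z^{n_0}|\le40$. Since $\gamma_n\le1/40$, we have $\Gamma_{n_2}|z^{n_0}|\ge39$. An even vector with $|x|\ge14$ has all entries above $\epsilon_0$, so the exploration bound is inactive in the exact formulas below.

We show by induction that (R1) applies for $n_0\le n<n_1$. If it applies before $n$, then $y$ has been nondecreasing and
\begin{equation}\label{Eq.phase}
z^n=\Gamma_nz^{n_0},\qquad1-y^n\le2\max\{\Gamma_n,\epsilon_0\}.
\end{equation}
By \eqref{Eq.Phi}, $\Phi(z^n)\le0.1$. If $y^n\ge1/4$, then (R1) applies. Otherwise, $\Gamma_n>3/8$ and (R2) has applied since $n_0$. Then $x^n=\Gamma_nx^{n_0}$ and $14\le|x^n|\le40$, so $\Phi(x^n)>2$ and (R1) applies again. Hence \eqref{Eq.phase} holds up to $n_1$.

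Let $n'$ be the first time with $\Gamma_{n'}\le1/8$. Then $\Gamma_{n'}>1/9$, while $\Gamma_{n_1}<96/M<0.01$, so $n'<n_1$. By \eqref{Eq.phase}, (R3) applies on $[n',n_1)$. Consequently, $\VaR^{d_{n'}}\le-5/2$, $x_i^{n_1}\ge0.9$ for all $i$, and $y^{n_1}\ge0.98$.

For $n_1\le n\le n_2$ we have $\Gamma_n/\Gamma_{n_1}>39/48>0.8$, so every action probability is at least $0.8$ times its value at $n_1$. This gives $x_i^n\ge1/2$ and $y^n>-1/4$. By the mirror version of (R2), $z^n=\Gamma_nz^{n_0}$ continues to hold up to $n_2$. Therefore $d_{n_2}\in\mathcal R$. By symmetry, the policy next attains a VaR of at least $5/2$ and returns to $\mathcal L$, and this repeats forever.

\emph{Step 3: tracking is uniform in $\gamma_0$.} We show that the probability of \eqref{Eq.track} tends to one as $n_0\to\infty$, uniformly in $\gamma_0\le1/40$. In this step, put $\bar\beta_k(s)=(k+1)^{-p_\beta-p_\epsilon}$ for all $s$, and choose $0<8\kappa\le\min\{p_\beta-1/2,\ p_\alpha-p_\beta-p_\epsilon\}$. Define $\Omega_N$ from (M1)--(M4) only. The proofs of Lemmas~\ref{lem_events}, \ref{lem_mart}, and~\ref{lem_freq} use no property of the policies other than $d_k(s,a)\ge\epsilon_k$. They apply with $p_\beta+p_\epsilon$ in place of $p_\beta$, and their constants do not depend on $\gamma_0$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $\gamma_0$, in $n\ge KN$, and over the paths considered.

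On the block at $n$, the policy changes by at most $K\ell_n\gamma_n=o(1)t_n$. By (M2), the policy $d$ of Lemma~\ref{lem_freq} satisfies $\pi^d(s,a)=\mu^d(s)d_n(s,a)+o(1)$, so $d=d_n+o(1)$. Inequality \eqref{Eq.drift} uses only (M3), and it now gives
\[
v_{n+\ell_n}=v_n+t_n\big(\phi-F^{d_n}(v_n)+o(1)\big).
\]
The densities are bounded above and away from zero on $V$, and $\VaR^d$ is Lipschitz in $d$ \citep[Lemma~A.1]{wang}. Hence $E_n=|v_n-\VaR^{d_n}|$ satisfies $E_{n+\ell_n}\le(1-ct_n)E_n+o(1)t_n$. The blocks in $[n/2,n]$ have total weight tending to infinity, and $E_k$ changes by $o(1)$ within a block. Thus $E_n=o(1)$.

Next, $\beta_k(s,a)\ge\beta_0(k+2)^{-p_\beta}\ge c\bar\beta_k(s)/d_k(s,a)$. By \eqref{Eq.gain}, for $n\ge N$ every entry has total gain at least $cn^\kappa$ over any $h=\lceil n^{p_\beta+p_\epsilon+\kappa}\rceil$ consecutive iterations in $[\max\{N,n/2\},2n]$. In particular, $N_{2N}(s,a)\ge cN^\kappa$. The terms of (M5) with $N_k(s,a)\ge cN^\kappa$ form a martingale with total variance at most $K\sum_{j\ge cN^\kappa}j^{-2p_\beta}=o(1)$. By Doob's inequality, outside a further event of probability $o(1)$, Lemma~\ref{lem_scalar} applies to every entry after time $KN$ with $\Delta=o(1)$.

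Fix $n$ and put $u=\VaR^{d_n}$. On $[n-\ell_n,n]$ we have $v_k=u+o(1)$. Suppose that $\|Q_k-Q(u)\|_*\le B$ for $j\le k\le n+1$, where $j\ge n-\ell_n$. Contraction and Lemma~\ref{lem_scalar}(b) then give the bound $\rho_QB+o(1)$ for $j+h\le k\le n+1$. This can be repeated $\lfloor\ell_n/h\rfloor\to\infty$ times, so $\|Q_{n+1}-Q(u)\|_*=o(1)$. This proves the claim.

Finally, let $d_0$ have $x_i=39.5/M$, $y=0$, and $z_i=3/4$. It is an interior point of $\mathcal L$. Given $\varepsilon>0$, choose $n_0$ such that \eqref{Eq.track} has probability at least $1-\varepsilon$ for all $\gamma_0\le1/40$. Each action probability changes by at most $n_0\gamma_0$ before $n_0$, so $d_{n_0}\in\mathcal L$ whenever $\gamma_0$ is small enough. Step~2 completes the proof.
\end{proof}

\end{document}
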